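# A Simpler Algorithm for Optimal Price Regulations over Vertex Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that caps prices, as the European Union did for roaming in 2007, has to anticipate the reactions of the producer and of the customers. Grigoriev, van Loon and Uetz model this as a three-level program, in which regulations are linear in their parameters and are enforced by taxes. For a constant number of items and regulations, they obtain a polynomial time algorithm by partitioning the parameter space and solving linear programs on each part. We first give a shorter proof that needs neither step: an optimal policy can be read off from one of polynomially many square systems of linear equations. Like the original argument, ours takes the producer's prices from the vertices defined by the customers' valuations, and takes welfare to depend on prices and purchases only. It needs no monotonicity. We then show that dropping either convention makes the problem NP-hard, even for monotone welfare. Both can be dropped if the data are polynomials of bounded degree and ties favor the government. Only this last result uses real algebraic geometry.

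**Keywords:** Price regulation, three-level programs, social welfare, sign patterns.

## 1 Introduction

When the European Union put ceilings on roaming tariffs, it did not choose the prices that customers pay. It chose the rules under which an operator sets those prices. To compare two such rules, one must work out the operator's most profitable reaction to each, which in turn depends on who is willing to buy.

Grigoriev, van Loon and Uetz [6] formalized this problem, with a government that chooses both the limits on prices and the taxes for exceeding them. Their main theorem gives a polynomial time algorithm when there are few items and few regulations. We give a simpler proof, and make precise the conditions under which the theorem holds.

### 1.1 Model

A producer sets prices $p\in\mathbb R^m_+$ for $m$ item types. Each of $n$ customers has an affine objective $f^{\rm C}_j(p)$, such as her valuation minus the price of her contract. She buys, written $w_j=1$, if $f^{\rm C}_j(p)\ge0$, and otherwise $w_j=0$. We write $w(p)$ for the resulting vector of purchases.

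For each regulation $r\in R$, the government chooses a parameter $\alpha_r\ge0$ and a tax level $\tau_r\ge0$. We call $(\alpha,\tau)$ a *policy*. Regulation $r$ asks that $g_r(p,\alpha_r)\le0$, where $g_r$ is affine in $\alpha_r$ and arbitrary in $p$. A ceiling, for example, has $g_r=p_r-\alpha_r$. With $w=w(p)$ and $t^+=\max\{t,0\}$, the producer's *net profit* is

$$
f^{\rm P}(p,w)-\sum_{r\in R}\bar g_r(w)\,\tau_r\,g_r(p,\alpha_r)^+ . \tag{1}
$$

Here $f^{\rm P}$ is the profit before tax, and $\bar g_r(w)$ is a weight such as the quantity sold. A price vector that maximizes (1) is a *best response*. The three-level program 3LP asks for a policy that maximizes the welfare $f^{\rm G}(p,w,\alpha,\tau)$ at the producer's best response. As in [6], ties between best responses are broken in favor of the government. The welfare is *monotone* if it is monotone in the prices when its other arguments are fixed.

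Throughout, $m$ and $|R|$ are constant and the customers' data are rational. At a rational price vector, the values of $f^{\rm P}$ and $\bar g_r$ and the two coefficients of $g_r$ are rational and computable in polynomial time. Welfare values can be compared in polynomial time.

**Definition 1.** A *vertex* is a vector $p\in\mathbb R^m_+$ that is the unique solution of $m$ of the equations $f^{\rm C}_j(p)=0$ and $p_k=0$. The set of vertices is denoted by $V$.

There are at most $\binom{n+m}{m}$ vertices, and Gaussian elimination lists them in polynomial time. Enumerating such points is the usual way to price a constant number of items, see [5, 3].

The main theorem of [6] (Theorem 2 there) is stated for 3LP with monotone welfare. Its proof solves 3LP under two conventions.

**(A)** The producer chooses the price vector from $V$.

**(B)** The welfare depends on $p$ and $w$ only.

Convention (A) enters through [6, Theorem 1], which asserts without proof that the producer's optimal prices are vertices. On instances where this is true, (A) changes nothing, but we show in Section 3.1 that it can fail. Convention (B) enters when the welfare is evaluated at an arbitrary feasible solution of a linear program. It holds for the welfare function that [6] uses for roaming, where taxes are mere transfers.

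### 1.2 Our results

Under (A) and (B), we prove that 3LP is solvable in polynomial time (Theorem 1). This is all that the argument of [6] establishes, and we do not need monotonicity.

That argument cuts the space of parameters into boxes. For every box and every vertex it writes down a quadratic system, linearizes it by substituting $\phi_r=\alpha_r\tau_r$, and calls a linear programming algorithm. Of these steps we keep only the substitution. We write down a single list of policies, which does not depend on the welfare function, and try each of them. The only outside fact we use is that a nonempty polyhedron without lines has an extreme point. The gain is in simplicity, and our polynomial has a higher degree than that of [6].

The device behind the list, Lemma 1, is not new. It is the classical argument for bounding the weights of threshold functions, see Muroga [7]. Sign patterns of linear forms are also a familiar tool in bilevel optimization, where they are combined with linear programming, see for example Buchheim and Duer [2].

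We do not prove the statement of [6] in its most literal reading, with unrestricted prices and arbitrary monotone welfare, because that statement is false unless P = NP. Indeed, dropping either (A) or (B) makes 3LP NP-hard (Theorem 2). If the data are polynomials of bounded degree, then 3LP can be solved in polynomial time without either convention (Theorem 3). These two results are complements, and the proof of Theorem 1 does not use them.

## 2 Optimizing Parameters and Tax Levels Together

In this section we assume (A) and (B). We construct a short list of policies such that every policy ranks the vertices, by net profit, exactly as some policy on the list does.

**Definition 2.** Let $H$ be a finite set of linear forms on $\mathbb R^d$. Two points are *equivalent* if each $h\in H$ has the same sign ($-$, $0$ or $+$) at both. A point is *basic* if it is the unique solution of $d$ equations $h_i(z)=\varepsilon_i$, with $h_i\in H$ and $\varepsilon_i\in\{-1,0,1\}$.

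**Lemma 1.** *If $H$ contains the $d$ coordinate functions, then every point $z$ is equivalent to a basic point.*

*Proof.* For each $h\in H$, impose $h\ge1$, $h=0$ or $h\le-1$, according to whether $h(z)$ is positive, zero or negative. These constraints define a polyhedron whose points are all equivalent to $z$. It contains a large positive multiple of $z$. It lies in an orthant, so it contains no line and therefore has an extreme point [8, Section 8.5]. An extreme point is determined by $d$ tight constraints, so it is basic. ∎

**The forms.** For $v\in V$ and $r\in R$, write

$$
F_v=f^{\rm P}(v,w(v)),\qquad c_{vr}=\bar g_r(w(v)),\qquad g_r(v,\alpha_r)=x_{vr}+y_{vr}\alpha_r .
$$

Let $d=2|R|+1$, and write the points of $\mathbb R^d$ as $z=(\lambda,\sigma,\phi)$, with $\lambda\in\mathbb R$ and $\sigma,\phi\in\mathbb R^{R}$. For $S\subseteq R$, define

$$
\ell_{vr}(z)=x_{vr}\sigma_r+y_{vr}\phi_r,\qquad
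\pi_{vS}(z)=F_v\lambda-\sum_{r\in S}c_{vr}\,\ell_{vr}(z).
$$

Let $H$ consist of the coordinates, the forms $\ell_{vr}$, and all differences $\pi_{uS}-\pi_{vT}$ with $u,v\in V$ and $S,T\subseteq R$.

We represent a policy by the point

$$
z(\alpha,\tau)=\big(1,\ (\tau_r)_{r\in R},\ (\alpha_r\tau_r)_{r\in R}\big).
$$

At this point $\tau_r\,g_r(v,\alpha_r)^+=\ell_{vr}^{\,+}$, because $\tau_r\ge0$. So by (1), the net profit at $v$ equals $\pi_{vS}$ for $S=\{r:\ell_{vr}>0\}$. The signs of the forms $\ell_{vr}$ determine these sets $S$, and the signs of the differences then determine how the net profits compare. Hence

$$
\textit{policies with equivalent points have the same best responses.} \tag{2}
$$

**The algorithm.** For each basic point $(\lambda,\sigma,\phi)$ with $\lambda>0$ and $\sigma,\phi\ge0$, form the policy

$$
\tau'_r=\sigma_r/\lambda,\qquad
\alpha'_r=\begin{cases}\phi_r/\sigma_r&\text{if }\sigma_r>0,\\ 0&\text{if }\sigma_r=0.\end{cases} \tag{3}
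$$

Find its best responses by evaluating (1) at every vertex. Return the policy and best response with the highest welfare.

**Correctness.** Let $(\alpha,\tau)$ be any policy. By Lemma 1, the point $z(\alpha,\tau)$ is equivalent to a basic point $z'=(\lambda,\sigma,\phi)$. The coordinates belong to $H$, so $\lambda>0$ and $\sigma,\phi\ge0$. Thus the algorithm tries the policy $(\alpha',\tau')$ given by (3).

If $\sigma_r=0$, then $\tau_r=0$, hence $\alpha_r\tau_r=0$, and hence $\phi_r=0$. Therefore $\alpha'_r\tau'_r=\phi_r/\lambda$ for every $r$. This means that $z(\alpha',\tau')=z'/\lambda$, which is equivalent to $z(\alpha,\tau)$. By (2) the two policies have the same best responses, and by (B) they give the same welfare. So no policy is better than the one returned.

**Running time.** Since $|R|$ is constant, $|H|=O(|V|^2)$. The basic points are found by solving at most $(3|H|)^d$ rational linear systems of constant order $d$. Each resulting policy takes $|V|$ evaluations of (1). This completes the proof of the main theorem.

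**Theorem 1.** *Let $m$ and $|R|$ be constant, and let each $g_r$ be affine in $\alpha_r$. Under (A) and (B), program 3LP has a rational optimal solution, and one can be computed in polynomial time.*

Since (2) preserves the whole set of best responses, the proof also applies if ties are broken against the government or by a fixed order. It applies as well if $V$ is replaced by any explicitly given nonempty list of rational price vectors.

## 3 Optimization without the Two Conventions

We now ask what remains true if the producer may choose any $p\in\mathbb R^m_+$, or if the welfare may depend on the policy.

### 3.1 Monotone Welfare

Take two items and one customer, with $f^{\rm C}(p)=1-p_1-p_2$. The producer earns the revenue $f^{\rm P}=(p_1+p_2)w$. There are two ceilings $g_k=p_k-\alpha_k$, with weights $\bar g_k(w)=w$. The vertices are $(0,0)$, $(1,0)$ and $(0,1)$.

For $t\in[0,1]$, consider the policy $\alpha=(t,1-t)$, $\tau=(1,1)$. The net profit is

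$$
\big(\min\{p_1,t\}+\min\{p_2,1-t\}\big)\,w .
$$

This is at most $1$. Equality requires $p_1\ge t$, $p_2\ge1-t$ and $p_1+p_2\le1$. So the unique best response in $\mathbb R^2_+$ is $(t,1-t)$. For $0<t<1$ this is not a vertex, contrary to [6, Theorem 1].

The government can thus enforce any point of a segment, and we can encode satisfiability in the choice of that point. Given a Boolean formula in $N$ variables, identify its assignments with the integers $0\le i<2^N$. If $t$ lies in $[i2^{-N},(i+1)2^{-N}]$ for a satisfying assignment $i$, let $\chi(t)$ be the distance from $t$ to the nearer end of that interval. For all other $t\ge0$, let $\chi(t)=0$. The function $\chi$ is 1-Lipschitz and can be evaluated in polynomial time. It is identically zero exactly when the formula is unsatisfiable.

First drop (A), and let

$$
f^{\rm G}=\big(2p_1+2p_2+\chi(p_1)\big)\,w .
$$

This welfare satisfies (B), and it is nondecreasing in both prices because $\chi$ is 1-Lipschitz. No outcome has welfare above $2+\max\chi$, and one of the policies above attains this value.

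Next keep (A) but drop (B), and let

$$
f^{\rm G}=(p_1+p_2)\,w+\chi(\alpha_1).
$$

This welfare is also monotone. It is at most $1+\max\chi$, and this value is attained with $\tau=0$ and a suitable $\alpha_1$.

In both cases the optimal value reveals whether the formula is satisfiable, which gives the following.

**Theorem 2.** *If either (A) or (B) is dropped, and the welfare may be any monotone function given by a polynomial time evaluation procedure, then 3LP is NP-hard. This holds already for two items, two ceilings, one customer and a producer who maximizes revenue net of tax.*

### 3.2 Polynomial Data

Some restriction on the functions is therefore needed. We say that the data are *polynomial* if, for each fixed $w$:

- $f^{\rm P}$ is a polynomial in $p$;
- each $g_r$ is a polynomial in $p$ and $\alpha_r$;
- $f^{\rm G}$ is a polynomial in $p$, $\alpha$, $\tau$ and the violations $g_r^+$.

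The degrees must be bounded by a constant. The coefficients and the weights $\bar g_r(w)$ must be rational and computable from $w$ in polynomial time. A policy without a best response is regarded as infeasible.

This case is a routine application of Lemma 1 and cylindrical algebraic decomposition, which we use in the following form [4], [1, Chapter 11].

> Consider first-order formulas over the reals with a constant number of quantifiers and free variables, whose atoms are sign conditions on rational polynomials of bounded degree. In polynomial time, one can decide whether some values of the free variables satisfy such a formula, and if so compute such values as real algebraic numbers.

We first list the possible purchase vectors. Apply Lemma 1 in the variables $(\lambda,q)\in\mathbb R\times\mathbb R^m$, to the coordinates and the linear forms $\lambda f^{\rm C}_j(q/\lambda)$. For each $p\ge0$, the point $(1,p)$ is equivalent to a basic point with $\lambda>0$ and $q\ge0$, and then $w(p)=w(q/\lambda)$. So the set $\mathcal W=\{w(p):p\ge0\}$ can be listed in polynomial time.

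For $w\in\mathcal W$ and $S\subseteq R$, the condition

$$
p\ge0,\qquad w(p)=w,\qquad \{r:g_r(p,\alpha_r)>0\}=S
$$

is a conjunction of polynomial inequalities. Where it holds, net profit and welfare are polynomials of bounded degree in $(p,\alpha,\tau)$. A disjunction over all pairs $(w,S)$ therefore gives a quantifier-free formula $\Psi(\alpha,\tau,p,\eta,\gamma)$ of polynomial size, which says that the prices $p$ yield net profit $\eta$ and welfare $\gamma$.

Let $\xi=(\alpha,\tau,p,\eta,\gamma)$. The feasible solutions of 3LP are described by

$$
\Phi(\xi):\quad \alpha,\tau\ge0\ \wedge\ \Psi(\xi)\ \wedge\ \forall p',\eta',\gamma'\ \big[\Psi(\alpha,\tau,p',\eta',\gamma')\Rightarrow\eta'\le\eta\big].
$$

The optimal solutions are described by $\Phi(\xi)\wedge\forall\tilde\xi\,[\Phi(\tilde\xi)\Rightarrow\tilde\gamma\le\gamma]$. This formula has a constant number of variables and quantifiers, so the quoted result applies.

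**Theorem 3.** *Let $m$ and $|R|$ be constant, let the data be polynomial, and let ties be broken in favor of the government. Then, without (A) or (B), one can decide in polynomial time whether 3LP has an optimal solution, and if so compute one in real algebraic numbers.*

## 4 Conclusion

When the producer chooses among vertices and welfare depends only on prices and purchases, a policy matters only through the signs of polynomially many linear forms. Every sign pattern that occurs does so at a basic point. For a constant number of items and regulations, optimal regulation thus reduces to solving small systems of equations and comparing the results.

With unrestricted prices, monotone welfare does not suffice for a polynomial time algorithm unless P = NP, while polynomial data do. The combination of unrestricted prices with the logarithmic welfare function of [6] is covered neither by the argument of that paper nor by our theorems.

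## References

1. S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, 2006.
2. C. Buchheim and L. T. Duer, *Parameterized complexity of bilevel linear optimization*, arXiv:2612.28938, 2026.
3. X. Chen, G. Matikas, D. Paparas, and M. Yannakakis, *On the complexity of simple and optimal deterministic mechanisms for an additive buyer*, arXiv:1702.07032, 2017.
4. G. E. Collins, *Quantifier elimination for real closed fields by cylindrical algebraic decomposition*, Automata Theory and Formal Languages, Lecture Notes in Computer Science, vol. 33, Springer, 1975, pp. 134–183.
5. A. Grigoriev, J. van Loon, M. Sviridenko, M. Uetz, and T. Vredeveld, *Bundle pricing with comparable items*, Algorithms – ESA 2007, Lecture Notes in Computer Science, vol. 4698, Springer, 2007, pp. 475–486.
6. A. Grigoriev, J. van Loon, and M. Uetz, *Algorithms for optimal price regulations*, Internet and Network Economics – WINE 2008, Lecture Notes in Computer Science, vol. 5385, Springer, 2008.
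7. S. Muroga, *Threshold logic and its applications*, Wiley, 1971.
8. A. Schrijver, *Theory of linear and integer programming*, Wiley, 1986.
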